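# Hybrid Systems with Memory: Exponential Stability without a Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Liu and Teel for hybrid systems with memory, robustness of $\mathcal{KL}$ stability is derived for memory arcs whose Lipschitz constants are controlled by their size. We show that this restriction cannot be removed, even for the jump-free equation $\dot x(t)=f(x(t),x(t-1))$. For every concave modulus of continuity that violates Osgood's condition, we construct a planar equation with that modulus whose solutions are unique and satisfy a global exponential estimate. Yet disturbances bounded by any continuous positive definite functional of the last unit of history can drive solutions from a fixed ball arbitrarily far before time one. A three-dimensional example retains uniqueness and exponential stability for all bounded measurable histories. A scalar example, without uniqueness, has no lower semicontinuous global Lyapunov–Krasovskii functional. For single-delay equations Osgood's condition restores robustness, so it is the exact threshold. With a semialgebraic flow set, robustness can fail even for a polynomial flow map.

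**Key words.** Hybrid systems, time delay, robust stability, converse Lyapunov theorems, Osgood condition, relaxation.

**AMS subject classifications.** 34K34, 34K20, 93D09, 93D30

## 1. Introduction

In a hybrid system with memory, flows and jumps depend on the recent past of the state. A basic question is whether asymptotic stability of such a system survives small errors in its data.

Without memory, the answer requires neither Lipschitz continuity nor uniqueness of solutions. Kurzweil [10] treated continuous differential equations, Clarke, Ledyaev and Stern [5] treated differential inclusions (see also [15]), and [7, Theorem 7.21] covers hybrid inclusions. In each case, global asymptotic stability persists, with a $\mathcal{KL}$ estimate, under perturbations bounded by a suitable positive definite function of the state.

Liu and Teel [11, Theorems 3 and 4] state a counterpart for systems with memory, in which the perturbation is bounded by a continuous functional of the memory arc. Their argument confines the flow and jump sets to a class of arcs whose bounded subsets are equi-Lipschitz. This excludes an ordinary delay equation on its usual phase space. The restriction may look removable, since solutions become Lipschitz after one delay interval.

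Other converse theorems that produce regular Lyapunov functionals for delay systems assume a Lipschitz-type condition on the right-hand side [9] or on the flow [2]. For locally Lipschitz equations, global asymptotic stability need not be uniform [4, 12]. It becomes uniform if reachable sets are bounded [8] or, for discrete delays, if all bounded measurable histories are admitted [3]. Here we assume uniform stability from the outset and ask whether it is robust.

This paper makes two contributions. The first is a set of counterexamples, three of which have the form

$$\dot x(t)=f(x(t),x(t-1)),\qquad f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n\ \text{continuous}.\tag{1.1}$$

- Theorem 1 gives exponentially stable equations with unique solutions and no continuous robustness margin. The map $f$ can be locally Hölder with any prescribed exponent below one. For $n=3$, admitting measurable histories does not expose the defect.
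- Theorem 2 gives a scalar equation for which the global analogue of Kurzweil's theorem fails, even for lower semicontinuous functionals.
- Theorem 3 gives a nonrobust hybrid system with a polynomial flow map and a semialgebraic flow condition.

The second contribution shows that these examples are sharp within the class (1.1). Theorem 4 characterizes the $\mathcal{KL}$ stable equations that have a margin depending only on the norm of the history. Theorem 5 shows that a concave modulus $\omega$ guarantees robustness if and only if $\int_0^1ds/\omega(s)=\infty$. Theorem 6 shows that a suitable margin always preserves nonuniform global asymptotic stability.

The examples exploit the fact that a delay system forgets. A margin can be very small while a steep part of the history is in memory. Once that part has been read and discarded, the margin no longer depends on it, and the disturbance can cancel the small trace it has left in the state.

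Several ingredients come from earlier work. Treating the initial history as a control input is the method of [3, 12]. The failure of relaxation without a Lipschitz condition goes back to Pliś [14], and relaxation under uniqueness-type conditions to Pianigiani [13]. The iterated limits in Theorem 2(b) resemble the prolongations of Auslander and Seibert [1].

Section 2 fixes the definitions, and Section 3 constructs perturbed solutions. Section 4 contains the examples and Section 5 the positive results.

## 2. Preliminaries

**Notation.** The closed Euclidean unit ball is $\mathbb B$. We write $s_+=\max\{s,0\}$ and $\operatorname{sat}s=\max\{-1,\min\{1,s\}\}$. The space $X=C([-1,0],\mathbb R^n)$ and its subspace $X_{ac}$ of absolutely continuous functions both carry the supremum norm $\|\cdot\|$. As usual, $x_t(s)=x(t+s)$ for $s\in[-1,0]$.

### 2.1. Perturbations and stability

Following [11], two arcs $\phi,\psi\in X$ are *$\varepsilon$-close* if for every $s$ there is $s'$ with $|s-s'|\le\varepsilon$ and $|\phi(s)-\psi(s')|\le\varepsilon$, and the same holds with the arcs exchanged. Put

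$$F_\varepsilon(\phi)=\overline{\operatorname{con}}\,\{f(\psi(0),\psi(-1)):\psi\text{ is $\varepsilon$-close to }\phi\}+\varepsilon\mathbb B .$$

**Definition 1.** Let $Y$ be $X$ or $X_{ac}$. A *margin on $Y$* is a continuous $\rho:Y\to[0,\infty)$ that is positive at every $\phi\ne0$. For a margin on $X$, a *$\rho$-solution* is a continuous function, locally absolutely continuous for $t\ge0$, with $\dot x(t)\in F_{\rho(x_t)}(x_t)$ almost everywhere. If $\rho\equiv\varepsilon$, we speak of an *$\varepsilon$-solution*.

**Definition 2.** Equation (1.1) is *$\mathcal{KL}$ stable* if there is $\beta\in\mathcal{KL}$ such that every solution satisfies $|x(t)|\le\beta(\|x_0\|,t)$ for $t\ge0$ in its domain. We always take $\beta(s,0)\ge s$. The equation is *robustly $\mathcal{KL}$ stable* if such an estimate holds for all $\rho$-solutions, for some margin $\rho$ on $X$.

**Definition 3.** Equation (1.1) is *fragile on $Y$* if, for every margin $\rho$ on $Y$ and every $R>0$, there are $T\in(0,1)$ and a Lipschitz $x:[-1,T]\to\mathbb R^n$ with

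$$\|x_0\|\le2,\qquad |x(T)|\ge R,\qquad |\dot x(t)-f(x(t),x(t-1))|\le\rho(x_t)\ \text{ a.e. on }[0,T].\tag{2.1}$$

Fragility on $X_{ac}$ implies fragility on $X$, which rules out robust $\mathcal{KL}$ stability. Since constant margins are allowed, it also rules out semiglobal practical robustness.

A *Lyapunov–Krasovskii functional* is a map $V:X\to\mathbb R$ that is nonincreasing along all solutions and satisfies $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\|\phi\|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. We do not require strict decrease.

If $\mu:X\to[1,\infty)$ is locally bounded, then

$$\rho_\mu(\phi)=\inf_{\psi\in X}\{1/\mu(\psi)+\|\phi-\psi\|\}\tag{2.2}$$

is $1$-Lipschitz, positive, and at most $1/\mu$. In particular, it is a margin.

### 2.2. Delay equations as hybrid systems with memory

We use the notation and the arXiv numbering of [11]. Take $\Delta=1$ and identify $X_{ac}$ with the memory arcs whose domain is $[-1,0]\times\{0\}$. Let $\mathcal C$ consist of the Lipschitz ones, let $\mathcal F(\phi)=\{f(\phi(0),\phi(-1))\}$, and let $\mathcal D=\emptyset$.

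On these arcs the graphical distance is at most the uniform distance. The two topologies therefore agree on each compact set $\mathcal C\cap\mathcal M^\Delta_{b,\lambda}$, where $\mathcal M^\Delta_{b,\lambda}$ denotes the $\lambda$-Lipschitz arcs bounded by $b$. Hence the basic conditions [11, Assumption 1] hold. Also, every perturbation functional allowed in [11] for the target $\{0\}$ restricts to a margin on $X_{ac}$.

The restriction in [11, Section 4] reads $\mathcal C\cup\mathcal D\subseteq\bigcup_b\mathcal M^\Delta_{b,\lambda(b)}$, with $\lambda$ nondecreasing. It is used there to conclude that arcs bounded by $b$ are $\lambda(b)$-Lipschitz. An equation that is $\mathcal{KL}$ stable and fragile on $X_{ac}$ shows that this property cannot be dropped.

Read literally, the union contains all Lipschitz arcs whenever $\lambda$ is unbounded. Under that reading, our examples show that Theorems 3 and 4 of [11] cannot both hold. We use neither theorem below.

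### 2.3. Regularity of the right-hand side

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies $\omega(cs)\le\max\{1,c\}\omega(s)$. Moreover, $\omega(s)\ge s$ for $s\le1$ and $\omega(s)\le s$ for $s\ge1$.

A map is *of class $\omega$* if on each bounded set it has modulus of continuity $c\,\omega$ for some $c$. This class contains the locally Lipschitz maps and is closed under sums and products.

The modulus is *Osgood* if $\int_0^1ds/\omega(s)=\infty$. Otherwise we put

$$\Omega(\theta)=\int_0^\theta\frac{ds}{\omega(|s|)} .$$

## 3. Construction of perturbed solutions

All examples rely on one lemma, which builds the initial history backward in time. Fix the following objects:

- a closed set $K\subseteq\mathbb R^n\times\mathbb R^n$;
- a continuous $\delta:\mathbb R^{3n}\to[0,\infty)$ with $\delta(x,u,f(x,u))=0$ for $(x,u)\in K$;
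- a $C^1$ curve $\xi:[0,T]\to\mathbb R^n$ with $0<T<1$, $|\xi|\ge1$ and $|\xi(0)|\le2$.

Except in Theorem 3, we take $K=\mathbb R^{2n}$ and $\delta(x,u,v)=|v-f(x,u)|$.

An *input starting at $t\in[0,T]$* is a continuous $u:[t,T]\to2\mathbb B$. We always continue it affinely on $[T,1]$ so that $u(1)=\xi(0)$. A *response* to $u$ is a solution of $\dot\zeta=f(\zeta,u)$ with $(\zeta,u)\in K$. For a path $\gamma$ with $\gamma(0)=\xi(0)$ and for $s\in[t,T]$, define the history

$$[u,\gamma]_s(\vartheta)=\begin{cases}u(s+\vartheta+1),&-1\le\vartheta\le-s,\\ \gamma(s+\vartheta),&-s\le\vartheta\le0.\end{cases}$$

This history does not involve the values of $u$ before time $s$.

**Lemma 1.** *Let $\rho$ be a margin on $Y$. Let $\mathcal U$ be a family of inputs, absolutely continuous if $Y=X_{ac}$, that contains an input starting at $T$. Assume the following.*

- *(U1) For every $u\in\mathcal U$ starting at $t>0$ and every $\eta>0$, some extension of $u$ in $\mathcal U$ starts at a time $t'<t$ and has a response $\zeta$ on $[t',t]$ with $\zeta(t')=\xi(t')$ and $|\zeta-\xi|<\eta$.*
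- *(U2) If $u_i\in\mathcal U$ are successive extensions whose starting times decrease strictly to $t$, then they have a common extension $u\in\mathcal U$ starting at $t$, and $\delta(\xi(t),u(t),\dot\xi(t))=0$.*

*Then there is a Lipschitz $x:[-1,T]\to\mathbb R^n$ with $\|x_0\|\le2$ such that, on $[0,T]$,*

$$|x-\xi|<\tfrac12,\qquad \delta(x(t),x(t-1),\dot x(t))\le\rho(x_t)\ \text{ a.e.}$$

*Proof.* Let $L$ bound $|\dot\xi|$, and also $|f(x,u)|$ for $|x|\le\max|\xi|+1$ and $|u|\le2$. Let $\mathcal P$ be the compact set of $L$-Lipschitz paths $\gamma$ on $[0,T]$ with $\gamma(0)=\xi(0)$ and $|\gamma-\xi|\le\frac12$. For $u\in\mathcal U$ starting at $t$, put

$$r(s,u)=\min_{\gamma\in\mathcal P}\rho([u,\gamma]_s),\qquad s\in[t,T].$$

These histories are nonzero and depend continuously on $(s,\gamma)$. Hence $r(\cdot,u)$ is continuous and positive. Its values on $[t,T]$ do not change when $u$ is extended to the left.

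Call $u$ *passable* if there are $\sigma>0$ and an $L$-Lipschitz path $\gamma$ on $[t,T]$ such that

$$\gamma(t)=\xi(t),\qquad|\gamma-\xi|<\tfrac12,\qquad \delta(\gamma(s),u(s),\dot\gamma(s))\le r(s,u)-\sigma\ \text{ a.e.}\tag{3.1}$$

An input starting at $T$ is passable. Order the passable members of $\mathcal U$ by extension.

**Claim A:** *Every chain has an upper bound.*

A chain without a largest member has a cofinal sequence $u_i$ whose starting times $t_i$ decrease strictly to some $t$. Let $u$ be given by (U2), and put $2\sigma_0=\min r(\cdot,u)>0$. For large $i$, continuity gives $\delta(\xi,u,\dot\xi)\le\sigma_0$ on $[t,t_i]$. Follow $\xi$ on that interval, and then the path that (3.1) provides for $u_i$. This shows that $u$ is passable.

**Claim B:** *A passable input starting at $t>0$ is not maximal.*

Let $\gamma,\sigma$ satisfy (3.1). The function $\delta$ is uniformly continuous on bounded sets. So there is $\eta\in(0,\frac12)$ such that, whenever $|w|<\eta$, the path $\gamma+w$ satisfies both inequalities of (3.1) with $\sigma/2$ in place of $\sigma$.

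Apply (U1) with this $\eta$. Follow $\zeta$ on $[t',t]$ and $\gamma+\zeta(t)-\xi(t)$ on $[t,T]$. On the first interval $\delta$ vanishes, while $r$ has a positive minimum. Thus the extension is passable.

By Zorn's lemma, some passable $u$ starts at $0$. Its path $\gamma$ lies in $\mathcal P$, so

$$\delta(\gamma(s),u(s),\dot\gamma(s))\le\rho([u,\gamma]_s)-\sigma\quad\text{a.e.}$$

Replace $u$ by a sufficiently fine piecewise affine interpolant $\tilde u$. The histories $[u,\gamma]_s$ form a compact set, so both sides change by less than $\sigma/2$, uniformly in $s$. Now set $x(t)=\tilde u(t+1)$ for $t\le0$ and $x(t)=\gamma(t)$ for $t\ge0$. ∎

Condition (U2) is vacuous if $\mathcal U$ has only finitely many starting times.

## 4. Nonrobustness of $\mathcal{KL}$ stability

### 4.1. Equations with unique solutions

**Theorem 1.** *Let $\omega$ be a modulus that is not Osgood. For $n=2$ and for $n=3$, there are a map $f$ of class $\omega$ and a constant $M$ such that (1.1) has, from every continuous history, a unique solution on $[0,\infty)$, and*

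$$|x(t)|\le M|x(0)|e^{-t/2}.\tag{4.1}$$

*In addition:*

- *(a) For $n=2$, the same is true for piecewise continuous histories, and the equation is fragile on $X_{ac}$.*
- *(b) For $n=3$, the same is true for bounded measurable histories, and the equation is fragile on $X$.*

In both examples the state spirals inward and grows only near one ray. Unperturbed solutions cannot remain on that ray, but perturbed solutions can follow it closely.

*Proof.* **Construction.** Around the $i$th rational of $(0,1)$, $i\ge1$, choose an open subinterval of $(0,1)$ whose length $l_i$ satisfies $\omega(l_i)\le2^{-i-1}$. Remove these intervals and their integer translates from $\mathbb R$. The remaining set $S$ is closed, nowhere dense and $1$-periodic. It contains $\mathbb Z$ and has measure at least $\frac12$ per period.

Put $d(p)=\operatorname{dist}(p,S)$. Define $\ell=0$ on $S$ and $\ell(p)=1+\omega'(d(p))$ off $S$, where $\omega'$ is the right derivative. The integral of $\ell$ over a gap of length $l$ is $l+2\omega(l/2)$. By subadditivity, $\ell$ is locally integrable.

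Let $\langle\theta\rangle=\operatorname{dist}(\theta,2\pi\mathbb Z)$ and

$$h(p,\theta)=\max\{\langle\theta\rangle,\ \omega(\langle\theta\rangle+d(p))-\omega(d(p))\}.$$

Concavity gives three properties.

- (h1) $\langle\theta\rangle\le h\le\pi$, and $h=\langle\theta\rangle$ when $\langle\theta\rangle\ge1$ or $\langle\theta\rangle=0$.
- (h2) $h=\omega(\langle\theta\rangle)$ when $p\in S$ and $\langle\theta\rangle\le1$.
- (h3) $h(p,\cdot)$ is $\ell(p)$-Lipschitz when $p\notin S$.

Put $\tau_1=4\Omega(1)+5$, $\tau_2=2(\pi-3)/(\pi+1)$ and $A=1+2\tau_1/\tau_2$. Let $\alpha(\theta)$ equal $1$ for $\langle\theta\rangle\le2$, equal $-A$ for $\langle\theta\rangle\ge3$, and be affine in $\langle\theta\rangle$ in between.

Write $y=e^p(\cos\theta,\sin\theta)\in\mathbb R^2$, $\nu=1+|y|$ and $u(t)=y_1(t-1)$. Consider

$$\dot p=\nu\,\alpha(\theta),\qquad\dot\theta=\nu\,\bigl(h(p,\theta)+g\bigr),\tag{4.2}$$

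with $\dot y=0$ at $y=0$. The term $g\in[0,1]$ depends on the example.

For $n=2$, let $x=y$. Enumerate the rationals as $q_1,q_2,\dots$ and put $\kappa(p)=-\sum_{q_j>p}2^{-j}$. This function is nondecreasing and right continuous, and it jumps at every rational. With $Z$ the closure of its graph, set

$$g=\min\{1,\operatorname{dist}((p,u),Z)\}.$$

For $n=3$, let $x=(y,z)$ and set

$$\dot z=\nu\,\bigl(\min\{1,|y|\}\operatorname{sat}u-z\bigr),\qquad g=\min\bigl\{1,\ |z|+\bigl||u|-d(p)\bigr|\bigr\}.$$

In Cartesian coordinates, (4.2) reads $\dot y=\nu(\alpha y+(h+g)Jy)$, where $J$ is rotation by $\pi/2$. The coefficients $\alpha$ and $h+g$ are bounded and have a global modulus $c\,\omega$ in $(p,\theta,z,u)$. If $y\ne0$ and $|y-y'|\le|y|/2$, then $(p,\theta)$ changes by at most $2|y-y'|/|y|$, and

$$|y|\,\omega(2|y-y'|/|y|)\le\max\{|y|,2\}\,\omega(|y-y'|).$$

Otherwise $|y|+|y'|\le5|y-y'|$. Hence $f$ is of class $\omega$. Since $|\dot y|\le c\nu|y|$, solutions neither reach nor leave $y=0$. There the conclusions are immediate, so assume $y\ne0$.

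**Claim A:** *For the histories in (a) and (b), $g$ does not vanish almost everywhere on any nondegenerate time interval on which $\langle\theta\rangle\le2$.*

On such an interval $p$ is strictly increasing. For $n=2$, pass to a subinterval where $u$ is continuous, and choose a rational $q$ crossed by $p$ in its interior. If $g$ vanished, we would have $u\le\kappa(q^-)$ before the crossing and $u\ge\kappa(q)>\kappa(q^-)$ after it. This contradicts continuity.

For $n=3$, pass to a subinterval where $d(p)>0$. If $g=0$ almost everywhere, then $z\equiv0$ and $|u|=d(p)>0$ almost everywhere. This contradicts the equation for $z$.

**Claim B:** *Every solution satisfies (4.1).*

Use the time $\tau=\int_0^t\nu\ge t$, and denote $d/d\tau$ by a prime. Then $\langle\theta\rangle\le\theta'\le\pi+1$.

During a visit to the sector $|\theta|\le1$ (modulo $2\pi$), we have $p'=1$, and $\theta$ is strictly increasing by Claim A. By (h2), the increasing function $\Omega(\theta)$ has derivative at least $1$ at almost every time at which $p\in S$. So the interval traversed by $p$ meets $S$ in measure at most $2\Omega(1)$. Its length is therefore at most $4\Omega(1)+1$.

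Each of the two sectors $1\le\langle\theta\rangle\le3$ is crossed in time at most $2$. Thus a visit to $\langle\theta\rangle\le3$ lasts at most $\tau_1$ and increases $p+\tau$ by at most $2\tau_1$.

Outside these visits $p+\tau$ decreases at rate $A-1$. Consecutive visits are separated by time at least $\tau_2$, during which it decreases by at least $2\tau_1$. Consequently,

$$|y|\le e^{2\tau_1}|y(0)|e^{-\tau}.$$

For $n=3$ this gives $|z|\le(|z(0)|+e^{2\tau_1}|y(0)|\tau)e^{-\tau}$. Estimate (4.1) follows. Global existence then follows from Carathéodory's theorem and the method of steps.

**Claim C:** *Solutions are unique.*

By the method of steps, $u$ may be regarded as given. Where $\langle\theta\rangle>1$, the right-hand side is locally Lipschitz in the state, uniformly in $u$.

Where $|\theta|<2$, the equation $\dot p=1+e^p$ determines $p$. This in turn determines $z$ and $g$. With $p$ as independent variable, it remains to consider

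$$\theta'=h(p,\theta)+g(p).$$

Away from $\theta=0$, the function $h$ is locally Lipschitz in $\theta$, uniformly in $p$. So let $\theta_1,\theta_2$ be two solutions vanishing at $p_0$. By Claim A, both are positive for $p>p_0$.

Put $w_i=\Omega(\theta_i)$. At almost every point where $0<\theta_1\le\theta_2\le1$, the inequality $g\ge0$ gives

$$(w_2-w_1)'\le\frac{h(p,\theta_2)}{\omega(\theta_2)}-\frac{h(p,\theta_1)}{\omega(\theta_1)}.$$

On $S$ the right side is zero by (h2). Off $S$, by (h3), it is at most

$$\ell(p)\,\frac{\theta_2-\theta_1}{\omega(\theta_2)}\le\ell(p)(w_2-w_1).$$

By symmetry, $|w_2-w_1|'\le\ell\,|w_2-w_1|$ almost everywhere on a right neighborhood of $p_0$. Apply Gronwall's inequality from $p_0+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $w_1=w_2$.

**Claim D:** *The equations are fragile.*

Let $p(t)$ solve $\dot p=1+e^p$ with $p(0)=0$. It tends to infinity as $t\uparrow\ln2<1$. Let $\xi$ be the corresponding curve with $\theta=0$ and $z=0$. Choose $T$ so that $p(T)$ is an arbitrarily large integer. We apply Lemma 1 to inputs whose only nonzero coordinate is the first.

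For $n=2$, let $\mathcal U$ consist of the nondecreasing absolutely continuous $u:[t,T]\to[-1,0]$ with $u(t)=\kappa(p(t))$. For (U1), extend $u$ affinely to the value $\kappa(p(t'))$ at a time $t'$ close to $t$. The response stays close to $\xi$ because $f$ is locally bounded and $t-t'$ is small.

For (U2), monotonicity and right continuity of $\kappa$ show that the union of the $u_i$ extends continuously by $u(t)=\kappa(p(t))$. This extension is monotone, continuous, and absolutely continuous away from $t$. Hence it is absolutely continuous. At time $t$ we have $g=0$, so $\dot\xi(t)=f(\xi(t),u(t))$.

For $n=3$, let $\mathcal U$ consist of the continuous $u:[t,T]\to\mathbb R$ with $p(t)\in S$ and $|u(s)|\le d(p(s))$. Condition (U2) holds with $u(t)=0$, because $S$ is closed.

For (U1) there are two cases. If points of $S$ accumulate at $p(t)$ from the left, extend $u$ by zero to a nearby $t'$ with $p(t')\in S$. Otherwise $p(t)$ is the right endpoint of a gap $(p(t'),p(t))$. On this gap use

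$$u_m=d(p)\operatorname{sat}(m\sin mp).$$

As $m\to\infty$, we have $u_m\to0$ weakly and $|u_m|\to d$ in $L^1$. Hence the responses from $\xi(t')$ satisfy $z_m\to0$ uniformly and $\int g_m\,dp\to0$. By (h3), $0\le\theta_m'\le\ell\theta_m+g_m$ as long as $\theta_m\le2$. Gronwall's inequality gives $\theta_m\to0$ uniformly, which proves (U1).

In both examples Lemma 1 yields (2.1) once $e^{p(T)}\ge R+\frac12$. ∎

**Corollary 1.** *The equations of Theorem 1 have no locally Lipschitz Lyapunov–Krasovskii functional.*

*Proof.* Suppose $V$ is one. Let $\Lambda(\phi)$ be the infimum of its Lipschitz constants over neighborhoods of $\phi$. Take the margin (2.2) with $\mu=1+\Lambda$, and let $x$ satisfy (2.1). Then $t\mapsto V(x_t)$ is Lipschitz.

For almost every $t$, an unperturbed solution $\tilde x$ with $\tilde x_0=x_t$ satisfies $\|x_{t+s}-\tilde x_s\|\le s\rho(x_t)+o(s)$. Since $V(\tilde x_s)\le V(x_t)$, we get $\frac d{dt}V(x_t)\le\Lambda(x_t)\rho(x_t)\le1$. Thus $\alpha_1(R)\le\alpha_2(2)+1$ for every $R$, which is impossible. ∎

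### 4.2. A scalar equation

If uniqueness is not required, one dimension suffices and more is lost.

**Theorem 2.** *Let $\omega$ be a modulus that is not Osgood. There is $f:\mathbb R^2\to\mathbb R$ of class $\omega$ such that every solution of (1.1) with a continuous history satisfies $|x(t)|\le3|x(0)|e^{1-t}$, and the following hold.*

- *(a) The equation is fragile on $X_{ac}$.*
- *(b) It has no lower semicontinuous Lyapunov–Krasovskii functional.*
- *(c) For every continuous $\varrho:(0,\infty)\to(0,\infty)$, the inequality $|\dot x(t)-f(x(t),x(t-1))|\le\varrho(\|x_t\|)$ has a solution with $x_0\in X_{ac}$, $\|x_0\|\le2$, and $x(t)\to\infty$ as $t\uparrow\frac12$.*

*Proof.* For integers $k\ge2$ put $v_k=-2^{-k}$, and let $Z=\bigcup_{k\ge2}[k,k+1]\times\{v_k\}$. Define $P=0$ for $x\le2$ and, for $x\in[k,k+1]$,

$$P(x,u)=2^{k+1}\Omega(\tfrac12)\;\omega(\min\{x-k,k+1-x\})\,\bigl(1-2^{k+3}|u-v_k|\bigr)_+ .$$

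Set

$$f(x,u)=P(x,u)-x\min\{1,\operatorname{dist}((x,u),Z)\}.$$

This map is of class $\omega$. It equals $-x$ whenever $x\le1$ or $u\ge1$. Write $u(t)=x(t-1)$.

**Claim:** *If $k\ge3$ is an integer and $x(0)<k$, then $x(t)\le k$ for all $t\ge0$.*

Otherwise let $s=\inf\{t\ge0:x(t)>k\}>0$. There are times arbitrarily close to $s$ at which $k<x<k+1$ and $\dot x>0$. At these times $P>0$. Hence $|u(s)-v_k|\le2^{-k-3}$, and so $u(s)>m_k:=(v_{k-1}+v_k)/2$.

Let $s'\in[0,s)$ be the least time such that $u\ge m_k$ on $[s',s]$. On this interval $x\le k$, so $P=0$, and $\dot x\le0$ wherever $x\ge0$. Since $x(s)=k$, it follows that $x\equiv k$ on $[s',s]$. Then $s'>0$ and $u(s')=m_k$. But $f(k,m_k)<0$, which is a contradiction. The claim is proved.

If $x(0)\le1$, then $x(t)=x(0)e^{-t}$. If $x(0)>1$, the claim gives $0<x(t)\le3x(0)$. The set $\{x\le1\}$ is forward invariant, so for $t\ge1$ either $x(t)\le1$ or $x(t-1)>1$. In both cases $\dot x=-x$. The estimate follows.

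**Proof of (a).** Starting from $\xi(0)=2$, let $\xi$ cross each interval $[k,k+1]$ along the strictly increasing solution of $\dot\xi=P(\xi,v_k)=f(\xi,v_k)$. The crossing takes time $2^{-k}$. So the times $t_k$ defined by $\xi(t_k)=k$ increase to $\frac12$.

Fix $T=t_N$. Let $\mathcal U$ consist of the Lipschitz $u:[t_k,T]\to[-1,0]$ with $u(t_k)=v_k$, where $2\le k\le N$. Extend an input starting at $t_{k+1}$ by the constant $v_k$ on $[t_k,t_{k+1}-\eta]$, followed by an affine ramp. It has a response that equals $\xi$ before the ramp and differs from $\xi$ by $O(\eta)$ during it. Thus (U1) holds, and Lemma 1 applies for every $N\ge3$.

**Proof of (b).** Suppose $V$ is such a functional. We show by induction on $k$ that

$$V([u,\xi]_{t_k})\le\alpha_2(2)\quad\text{for every }u\in\mathcal U\text{ starting at }t_k.$$

For $k=2$ the history has norm at most $2$. Given $u$ starting at $t_{k+1}$, take the extension $u^\eta$ and the response used in (a). They define an unperturbed solution with initial history $[u^\eta,\xi]_{t_k}$.

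After time $t_{k+1}-t_k$ the ramp has left the memory. The history of this solution is then within $O(\eta)$ of $[u,\xi]_{t_{k+1}}$. Monotonicity and lower semicontinuity of $V$ complete the induction step. At $k=N$ we obtain $\alpha_1(N)\le\alpha_2(2)$, which is false for large $N$.

**Proof of (c).** Let $s_k=(t_k+t_{k+1})/2$. Take $u=v_k$ on $[t_k,t_{k+1}-\eta_{k+1}]$ and join these constants by affine ramps, where $0<\eta_k<t_k-s_{k-1}$. Put $x=\xi$, except on the following intervals for $k\ge3$:

- On $[t_k-\eta_k,t_k]$, let $x$ be a response starting on $\xi$.
- On $[t_k,s_k]$, let $x(t)=\xi(t)+\frac{s_k-t}{s_k-t_k}(x(t_k)-k)$.

The error $|\dot x-f(x,u)|$ vanishes outside the intervals $[t_k,s_k]$. On each of them it tends uniformly to zero as $\eta_k\to0$. Choose $\eta_k$ so that $|x-\xi|\le1$ and this error is at most $\min_{[1,k+2]}\varrho$.

The input $u$ increases to $0$ as $t\uparrow\frac12$. Continue it affinely to $u(1)=2$. Then $x_0=u(\cdot+1)$ is absolutely continuous, and $x$ has the required properties. ∎

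### 4.3. A hybrid system with a polynomial flow map

A closed flow set can take the place of the non-Lipschitz term. Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, let $u\in\mathbb R^3$, and define

$$f(x,u)=\bigl(|y|^2(y+Jy),\ u_2\bigr),$$

$$K=\bigl\{(x,u):\ |y|\ge2,\ \ 0\le z\le|y_1|,\ \ u_2\ge\bigl||y_2|-u_1y_2\bigr|\bigr\}.$$

Take $\Delta$ and $\mathcal F$ as in Section 2.2. Let $\mathcal C$ be the set of Lipschitz $\phi\in X$ with $(\phi(0),\phi(-1))\in K$. Let $\mathcal D$ consist of all Lipschitz memory arcs, and put $\mathcal G\equiv\{0\}$. Thus the state may always be reset to the origin, and it must be reset when it cannot flow. Since $K$ is closed, these data satisfy the basic conditions.

**Theorem 3.** *All maximal solutions of this hybrid system are complete, and the origin is $\mathcal{KL}$ stable. Let $\rho$ be any graphically continuous functional that is positive on nonzero arcs. Then the $\rho$-perturbation of [11], formed in the class of all Lipschitz arcs, has jump-free solutions with $\|x_0\|\le2$ that reach arbitrarily large norm before time $\frac18$.*

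*Proof.* In polar coordinates, $\dot r=r^3$ and $\dot\theta=r^2$. Since $r\ge2$, a flow lasts at most $\frac18$.

Suppose $\theta$ advances by $2\pi$ during a flow. Then the flow contains two consecutive zeros of $y_1$, and $z=0$ at both. Since $\dot z=u_2\ge0$, we have $u_2\equiv0$ between them. This forces $u_1=\operatorname{sign}y_2$ wherever $y_2\ne0$. But $y_2$ changes sign there, and $u_1$ is continuous.

Hence $\theta$ advances by less than $2\pi$, and $|x|\le\sqrt2e^{2\pi}|x(0)|$ during the flow. A maximal solution then jumps to the origin and keeps jumping there. This proves the first assertion.

For the second, let $\xi=(y,0)$ be the spiral with $r(0)=2$ and $\theta(0)=-\pi/4$. Let $t_k$ be the time at which $\theta=k\pi/2-\pi/4$, and put $T=t_N$. Let $\mathcal U$ consist of the Lipschitz inputs starting at some $t_k$ with value $(\operatorname{sign}y_2(t_k),0,0)$.

For $m\ge1$, extend such an input to $[t_{k-1},t_k]$ by

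$$u_1=\operatorname{sat}(my_2),\qquad u_2=|y_2|-u_1y_2\in[0,\tfrac1{4m}],\qquad u_3=0.$$

If the interval contains a zero of $y_1$, then $|y_2|\ge\sqrt2$ on it. So $u_2=0$, and $\xi$ itself is a response. Otherwise $|y_1|\ge\sqrt2$, and the solution from $\xi(t_{k-1})$ has $0\le z\le\frac1{4m}\le|y_1|$. It is therefore a response. This proves (U1).

Apply Lemma 1 with

$$\delta(x,u,v)=\min_{(x',u')\in K}\max\{|x-x'|,\,|u-u'|,\,|v-f(x',u')|\}.$$

For almost every $t$, adding an affine function to $x_t$ gives $\psi\in\mathcal C$ with $\|\psi-x_t\|\le\rho(x_t)$ and $\dot x(t)\in\mathcal F(\psi)+\rho(x_t)\mathbb B$. Thus $x_t\in\mathcal C_\rho$ and $\dot x(t)\in\mathcal F_\rho(x_t)$. Also $x_0\in\mathcal D$, so $x$ is a perturbed solution. Finally, $|\xi(t_N)|\to\infty$ as $N\to\infty$. ∎

## 5. Robustness of $\mathcal{KL}$ stability

We return to (1.1). Its behavior on the first delay interval is governed by the relaxed inclusions

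$$\dot\xi\in\operatorname{con}\{f(\xi,u):|u|\le b\},\qquad b>0.\tag{5.1}$$

A *norm margin* is a margin of the form $\varrho(\|\phi\|)$. Call $r>0$ *admissible with bound $B$* if, for some $\varepsilon>0$, all $\varepsilon$-solutions with $\|x_0\|\le r$ satisfy $\|x_t\|<B$ for $0\le t\le1$.

The next lemma combines compactness after one delay interval, as in [8], with the patching argument of [7, Lemma 7.19]. Lemmas 3 and 4, used below, are proved in the appendix.

**Lemma 2.** *Let (1.1) be $\mathcal{KL}$ stable. There are $r_0>0$ and a norm margin $\rho$ such that the $\rho$-solutions with $\|x_0\|\le r_0$ satisfy a $\mathcal{KL}$ estimate. If every $r$ is admissible with some bound, one can take $r_0=\infty$.*

*Proof.* For every $B>0$, all small $r$ are admissible with bound $B$. Otherwise, stop the offending solutions at norm $B$ and apply Lemma 3(a). This would give a nonzero solution with zero history.

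Hence there is $k_0$ such that each $2^k$ with $k\le k_0$ is admissible with a bound $B_k$. We may take $B_k$ nondecreasing in $k$, with $B_k\to0$ as $k\to-\infty$. Put $r_0=2^{k_0}$. Under the additional hypothesis we take $k_0=\infty$.

Put $C_k=2\beta(B_k,0)$, and choose $T_k\ge2$ with $\beta(B_k,T_k-2)<2^{k-1}$. We claim that, for some $\varepsilon_k>0$, every $\varepsilon_k$-solution with $\|x_0\|\le2^k$ satisfies, where defined,

$$\|x_t\|<C_k\ \text{ on }[0,T_k],\qquad\|x_{T_k}\|<2^{k-1}.\tag{5.2}$$

If not, take violating solutions with $\varepsilon\to0$, stopped at norm $C_k$ or at time $T_k$. Their histories at time $1$ are bounded by $B_k$ and equi-Lipschitz. Lemma 3(a), applied to a subsequence from time $1$, contradicts the estimate given by $\beta$.

The intervals $[2^{k-1},C_k]$ form a locally finite family in $(0,\infty)$. So there is a continuous positive definite $\varrho$ with $\varrho\le\varepsilon_k$ on the $k$th interval.

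By (5.2), a $\varrho(\|\cdot\|)$-solution with $\|x_0\|\le2^k$ stays below $C_k$ until its norm is at most $2^{k-1}$. This takes time at most $T_k$. By iteration, $\|x_t\|\le C_k$ for all $t$, and $\|x_t\|\le C_l$ for $l<k$ and $t\ge T_k+\dots+T_{l+1}$. These uniform bounds give a $\mathcal{KL}$ estimate. ∎

**Theorem 4.** *A $\mathcal{KL}$ stable equation (1.1) is robustly $\mathcal{KL}$ stable with a norm margin if and only if, for every $b>0$, no solution of (5.1) escapes in finite time.*

*Proof.* Suppose there is no escape. The solutions of (5.1) with $b=r$ and $|\xi(0)|\le r$ are then uniformly bounded on $[0,1]$, by compactness of integral funnels [6, Section 7, Theorem 3]. By Lemma 3(b), $r$ is admissible with any strictly larger bound. Lemma 2 now applies with $r_0=\infty$.

Conversely, suppose a solution $\xi$ of (5.1) escapes. After a time shift, we may assume that $|\xi|\ge2$ on $[0,T^*)$, that $T^*<1$, and that $\xi$ is unbounded. Fix $T<T^*$, and take $u^m$ and $\gamma^m$ from Lemma 4. Continue $u^m$ affinely to $u^m(1)=\xi(0)$. The histories $\phi^m=u^m(\cdot+1)$ have norm at most $c_0=\max\{b,|\xi(0)|\}$. Moreover,

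$$\dot\gamma^m-f(\gamma^m,u^m)=f(\xi,u^m)-f(\gamma^m,u^m)\to0$$

uniformly on $[0,T]$. Any norm margin $\rho$ is bounded away from zero along these paths, uniformly for large $m$. So $\gamma^m$, with history $\phi^m$, is eventually a $\rho$-solution. Letting $T\uparrow T^*$ excludes every $\mathcal{KL}$ estimate. ∎

**Remark 1.** For locally Lipschitz $f$, boundedness of reachable sets is equivalent to completeness of $\dot\xi=f(\xi,u)$ for locally bounded measurable inputs [12, Theorem 9]. In Theorem 4 the convex hull cannot be omitted. Indeed, the system in Theorem 1(b) is complete for all such inputs.

**Theorem 5.** *Fix a modulus $\omega$ and a dimension $n\ge1$. Every $\mathcal{KL}$ stable equation (1.1) with $f$ of class $\omega$ is robustly $\mathcal{KL}$ stable if and only if $\omega$ is Osgood. In that case a norm margin exists. For $n\ge2$, the same equivalence holds among equations with unique solutions.*

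*Proof.* If $\omega$ is not Osgood, use Theorem 2 or Theorem 1(a), adding equations $\dot x_i=-x_i$ as needed.

Let $\omega$ be Osgood, and suppose a solution $\xi$ of (5.1) escapes. Keep the notation of the preceding proof. Let $x^m$ be an unperturbed solution with history $\phi^m$. It exists on $[0,T]$ and is bounded by $\beta(c_0,0)$. With $\eta_m=1/m+\max|\gamma^m-\xi|$ and a constant $c$ independent of $m$, we have

$$|x^m(t)-\xi(t)|\le W_m(t):=\eta_m+c\int_0^t\omega(|x^m-\xi|)\,ds .$$

Since $\dot W_m\le c\,\omega(W_m)$, it follows that $\int_{\eta_m}^{W_m(T)}ds/\omega(s)\le c$. As $\eta_m\to0$, Osgood's condition forces $W_m(T)\to0$. Hence $|\xi(T)|\le\beta(c_0,0)$ for every $T<T^*$, which is a contradiction. Theorem 4 completes the proof. ∎

The last result shows that no example of the form (1.1) can lose stability or attractivity under every margin.

**Theorem 6.** *If (1.1) is $\mathcal{KL}$ stable, there is a margin $\rho$ on $X$ for which the origin is Lyapunov stable and every maximal $\rho$-solution is complete and tends to zero.*

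*Proof.* Take a finite $r_0$ and a norm margin $\varrho(\|\cdot\|)$ from Lemma 2. Consider $\frac1m$-solutions on $[-1,T]$ with $x_0=\phi$ and $\|x_t\|>r_0$ on $[0,T]$. Let $\mu(\phi)$ be the least positive integer $m$ for which all of them satisfy $T\le m$ and $\|x_t\|\le m$.

We show that $\mu$ is finite and locally bounded. Otherwise there are $\phi_i\to\phi$ with $\mu(\phi_i)>i$. Choose $B>\beta(\|\phi\|,0)$ and $\bar T\ge1$ with $\beta(\|\phi\|,\bar T-1)<r_0$. Stop the offending solutions at norm $B$ or at time $\bar T$. Lemma 3(a) gives an unperturbed solution from $\phi$ that reaches norm $B$ or has $\|x_{\bar T}\|\ge r_0$. Both are impossible.

Let $\rho=\min\{\rho_\mu,\varrho(\|\cdot\|)\}$, with $\rho_\mu$ from (2.2). A bounded $\rho$-solution on a bounded interval is Lipschitz for $t\ge0$ and can be continued by an unperturbed solution. So bounded maximal solutions are complete.

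Suppose a maximal $\rho$-solution never enters $\{\|\phi\|\le r_0\}$. Let $m^*$ be the least value of $\mu(x_t)$, attained at $t^*$. Then $\rho(x_t)\le1/m^*$ for all $t$. From $t^*$ onward, the solution is therefore bounded by $m^*$ and lasts for time at most $m^*$. This contradicts maximality.

Thus every maximal solution enters that ball, and Lemma 2 gives the conclusions. ∎

## 6. Conclusions

The equi-Lipschitz restriction in the robustness theory of hybrid systems with memory cannot be dropped. Uniqueness of solutions, exponential decay, and stability for measurable histories do not replace it. For single-delay equations, a concave modulus of continuity replaces it exactly when that modulus is Osgood. Once a flow set is present, even a polynomial flow map does not.

Two questions are left open. We have not decided whether a $\mathcal{KL}$ stable scalar equation with unique solutions can be fragile. Also, Lemma 1 uses the fact that the margin sees exactly one delay interval, so Theorems 1 and 3 do not address functionals of a longer history.

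## References

[1] J. Auslander and P. Seibert, *Prolongations and stability in dynamical systems*, Ann. Inst. Fourier, 14 (1964), pp. 237–267.

[2] P. Bachmann and A. Mironchenko, *Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems*, arXiv:2611.12601, 2026.

[3] L. Brivadis, A. Chaillet, A. Mironchenko, and F. Wirth, *Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions*, arXiv:2403.06543, 2024.

[4] A. Chaillet, F. Wirth, A. Mironchenko, and L. Brivadis, *For time-invariant delay systems, global asymptotic stability does not imply uniform global attractivity*, arXiv:2403.00387, 2024.

[5] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, *Asymptotic stability and smooth Lyapunov functions*, J. Differential Equations, 149 (1998), pp. 69–114.

[6] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

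[7] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

[8] I. Karafyllis, P. Pepe, A. Chaillet, and Y. Wang, *Is global asymptotic stability necessarily uniform for time-invariant time-delay systems?*, SIAM J. Control Optim., 60 (2022), pp. 3237–3261.

[9] I. Karafyllis, P. Pepe, and Z.-P. Jiang, *Stability results for systems described by retarded functional differential equations*, arXiv:math/0612211, 2006.

[10] J. Kurzweil, *On the inversion of Lyapunov's second theorem on stability of motion*, Amer. Math. Soc. Transl. Ser. 2, 24 (1963), pp. 19–77.

[11] J. Liu and A. R. Teel, *Hybrid systems with memory: Existence and well-posedness of generalized solutions*, SIAM J. Control Optim., 56 (2018), pp. 1011–1037; arXiv:1507.06210.

[12] J. L. Mancilla-Aguilar and H. Haimovich, *Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems*, arXiv:2308.07130, 2023.

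[13] G. Pianigiani, *On the fundamental theory of multivalued differential equations*, J. Differential Equations, 25 (1977), pp. 30–38.

[14] A. Pliś, *Trajectories and quasitrajectories of an orientor field*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 11 (1963), pp. 369–370.

[15] A. R. Teel and L. Praly, *A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions*, ESAIM Control Optim. Calc. Var., 5 (2000), pp. 313–367.

## Appendix A. Lemmas for Section 5

Both lemmas use standard arguments. The first includes the time shifts allowed by $F_\varepsilon$.

**Lemma 3.** *Let $x^i$ be uniformly bounded $\varepsilon_i$-solutions on $[-1,T_i]$, with $\varepsilon_i\to0$ and $T_i\to T<\infty$. Extend them as constants beyond $T_i$. Then a subsequence converges uniformly on $[0,\infty)$ to a Lipschitz function $x$, and the following hold.*

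- *(a) If $x^i_0\to\phi$ in $X$, then $x$, with history $\phi$, solves (1.1) on $[0,T]$.*
- *(b) If $T\le1$ and $\|x_0^i\|\le b$, then $x$ solves (5.1) on $[0,T]$.*

*Proof.* An arc that is $\varepsilon_i$-close to $x^i_t$ has norm at most $\|x^i_t\|+\varepsilon_i$. So the derivatives are uniformly bounded for $t\ge0$, and the Arzelà–Ascoli theorem gives the subsequence.

Fix $t\in(0,T)$, and let $\psi^i$ be any arcs that are $\varepsilon_i$-close to $x^i_t$. Then $\psi^i(0)\to x(t)$. In case (a), $\psi^i(-1)\to x(t-1)$. In case (b), $|\psi^i(-1)|\le b+\varepsilon_i$ for large $i$.

Let $G(t)$ be $\{f(x(t),x(t-1))\}$ in case (a), and the right side of (5.1) at $x(t)$ in case (b). For almost every $t$ and every $q\in\mathbb R^n$,

$$\limsup_i\ q\cdot\dot x^i(t)\le\max_{v\in G(t)}q\cdot v .$$

Fatou's lemma on arbitrary subintervals gives the same inequality for $\dot x$, almost everywhere and for a countable dense set of $q$. Since $G(t)$ is compact and convex, $\dot x(t)\in G(t)$ almost everywhere. ∎

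**Lemma 4.** *If $\xi$ solves (5.1) on $[0,T]$, there are Lipschitz $u^m:[0,T]\to b\mathbb B$ such that*

$$\gamma^m(t)=\xi(0)+\int_0^tf(\xi(s),u^m(s))\,ds$$

*converges uniformly to $\xi$.*

*Proof.* Divide $[0,T]$ into $m$ equal intervals, with left endpoints $s_j$. By uniform continuity, the mean of $\dot\xi$ over the $j$th interval is within $o(1)$ of $\operatorname{con}f(\xi(s_j),b\mathbb B)$, uniformly in $j$.

By Carathéodory's convexity theorem, each point of this hull is the mean of $f(\xi(s_j),u(\cdot))$ for a piecewise constant $u$ with values in $b\mathbb B$. With these inputs, the accumulated error at the division points is $o(1)$. Between them the additional error is $O(1/m)$. Finally, replace the jumps of $u$ by affine ramps of total length at most $1/m$, which adds an error $O(1/m)$. ∎
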